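# A Spanning-Tree Law for the Large Eigenvalues of the Quantum Geometric Tensor in Anderson Insulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum geometric tensor of a localized eigenstate becomes large when the state resonates with distant ones. We determine the joint statistics of its $k$ largest eigenvalues in this regime, for every $k$ up to the number of parameters and in every lattice dimension. The setting is an Anderson model with a regular on-site density, real or complex finite-range hopping, and independent finite-range perturbations, at energies where fractional moments of the Green function decay exponentially. When states are weighted by $\sqrt{\lambda_1\cdots\lambda_k}$, the numbers $\frac12\ln\lambda_j$ are asymptotically distributed as the edge lengths of the minimal spanning tree of $k+1$ uniformly placed points. Lengths are measured in the norm that governs the decay of the Green function. This is a weak limit on the logarithmic scale, with $\ln\lambda_1,\dots,\ln\lambda_k$ large and comparable, and it includes the exact constant. For generic perturbations the fraction of states with $\lambda_k>s$ is $s^{-k/2+o(1)}$, whereas a Gaussian unitary block gives $O(s^{-k(k+2)/2})$.

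## I. INTRODUCTION

The quantum geometric tensor (QGT) describes how an eigenstate moves when the parameters of its Hamiltonian are varied. Its real part is the Fubini–Study metric and its imaginary part gives the Berry curvature [1]. In a disordered system it is a random matrix, and its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are the principal sensitivities of the state.

Much is known for Gaussian random Hamiltonians with few parameters [2–4]. Jiang and Zhou [5] posed the eigenvalue problem for an arbitrary number $D$ of parameters and solved it for the Gaussian unitary ensemble (GUE) of sizes two and three. As a physical realization, they proposed that small GUE blocks describe the resonant eigenstates of a strongly disordered Anderson lattice.

For the lattice itself, the available descriptions rest on independent levels, which give matrix elements a density with tail exponent $3/2$ [4], or on Mott's picture of resonant pairs [6–8]. Such pairs have been related to eigenstate sensitivity in Refs. [9,10]. These treatments of the lattice are heuristic or numerical. The closest rigorous work that we know of is the upper bound of Klein, Lenoble and Müller on the low-frequency conductivity [11]. We borrow their strategy of applying Minami's estimate [12] in a box of logarithmic size.

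Pairs do not suffice for the eigenvalue problem, because a resonant pair produces only one large eigenvalue. A large $\lambda_k$ requires $k+1$ nearly degenerate levels. One must therefore control resonances of every order, and find which of their spatial arrangements contribute.

In this work we do so throughout the regime of fractional-moment localization. The relevant states are superpositions of $k+1$ distant wave packets. Only the $k$ tunnelling amplitudes along the minimal spanning tree of the packets matter, and each sets the exponential order of one eigenvalue. Since phases on a tree can be gauged away, real and complex hopping obey the same law. The result applies to the lattice of Ref. [5] at strong disorder, and shows that its large QGT eigenvalues do not have GUE statistics.

Section II states the result. Section III treats an isolated resonance of $k+1$ levels, and Sec. IV finds its couplings on the lattice. Section V proves the theorem. Section VI derives the tails and the shape statistics, and Sec. VII concludes. Three technical proofs are given in the appendices.

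## II. MODEL AND MAIN RESULT

### A. Assumptions

On $\mathbb Z^d$, $d\ge1$, consider

$$
H(y)=H_0+\sum_{\alpha=1}^D y_\alpha H_\alpha,\qquad H_0=\sum_x\epsilon_x|x\rangle\langle x|+J. \tag{1}
$$

For a finite set $X$, let $g_X=(H_0|_X-E)^{-1}$, extended by zero outside $X$. We write $|x|$ for the maximum norm and assume the following.

**(A1)** The $\epsilon_x$ are i.i.d., with a density $p$ of compact support and bounded variation.

**(A2)** The families $\epsilon$, $J$ and $(H_\alpha)_\alpha$ are mutually independent. The matrices $J,H_\alpha$ are Hermitian, have finite range $R$, and have translation-invariant laws. Their entries are sub-Gaussian and are independent for different unordered pairs of sites. Deterministic entries are allowed. For nearest neighbours, $|J(x,x')|^{-1}$ has a finite moment of some positive order.

**(A3)** There are a bounded open interval $I$ and constants $q\in(0,1)$, $C,c>0$ such that, for all finite $X$ and all $E\in I$,

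$$
\mathbb E|g_X(x,x')|^q\le Ce^{-c|x-x'|}. \tag{2}
$$

Condition (A3) is the fractional-moment form of localization [14,15]. Given (A1) and (A2), it holds on every $I$ at strong disorder, that is, when $\|p\|_\infty$ is small. To see this, take the $q$th moment of

$$
g_X(x,x')=-g_X(x,x)\sum_uJ(x,u)g_{X\setminus x}(u,x'),\qquad x\ne x',
$$

average over $\epsilon_x$ using $\mathbb E_{\epsilon_x}|g_X(x,x)|^q\le C_q\|p\|_\infty^q$, and iterate. Thus the model of Ref. [5], with uniform on-site energies and complex Gaussian hopping layers, is covered at strong disorder.

We call the perturbations *generic* if $(H_\alpha(0,0))_\alpha$ has a density on $\mathbb R^D$, or if $(H_\alpha(0,x))_\alpha$ has a density on $\mathbb C^D$ for some nearest neighbour $x$. The hopping layers of Ref. [5] are generic.

### B. Main result

In finite volume, let $(E_n,\psi_n)$ be the eigenpairs of $H_0$. The level velocity is $v_\alpha=\langle\psi_n,H_\alpha\psi_n\rangle$, and the QGT at $y=0$ is

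$$
G=Y^\dagger Y,\qquad Y=\sum_{m\ne n}\frac{|\psi_m\rangle\langle\psi_m|}{E_m-E_n}\,\Xi,\qquad \Xi=(H_1\psi_n,\dots,H_D\psi_n). \tag{3}
$$

Let $\nu$ be the thermodynamic limit of the mean counting measure, per site, of the triples $(E_n,v,G)$ with $E_n\in I$. It exists by Lemma 1, and its energy marginal is the density of states $\rho(E)\,dE$. Define

$$
\mathcal V(v_0,\dots,v_k)=\Big(\det\big[(v_i-v_0)\cdot(v_j-v_0)\big]_{i,j=1}^k\Big)^{1/2},\qquad w_k(E)=\rho(E)^{k+1}\langle\mathcal V\rangle_E. \tag{4}
$$

The average is over $k+1$ independent velocities drawn from $\nu$ at energy $E$.

By Lemma 4, the Green function decays in probability as $e^{-\gamma_E(x)+o(|x|)}$, where $\gamma_E$ is a norm on $\mathbb R^d$. For $z=(z_1,\dots,z_k)\in(\mathbb R^d)^k$, let

$$
\ell_1(z)\ge\dots\ge\ell_k(z)
$$

be the edge lengths of a minimal spanning tree of $\{0,z_1,\dots,z_k\}$ in this norm.

**Theorem.** *Assume (A1)–(A3), and let $1\le k\le D$. For every continuous $f$ of compact support in $I\times(0,\infty)^k$,*

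$$
\begin{aligned}
&\lim_{L\to\infty}\frac1{L^{kd}}\int\sqrt{\lambda_1\cdots\lambda_k}\;f\Big(E,\frac{\ln\lambda_1}{2L},\dots,\frac{\ln\lambda_k}{2L}\Big)\,d\nu\\
&\qquad=\frac{|\mathbb{RP}^k|}{(k+1)!}\int_I dE\;w_k(E)\int_{(\mathbb R^d)^k}f\big(E,\ell_1(z),\dots,\ell_k(z)\big)\,dz,
\end{aligned}\tag{5}
$$

*where $|\mathbb{RP}^k|=\pi^{(k+1)/2}/\Gamma(\frac{k+1}2)$ is the volume of real projective space.*

**Corollary.** *Assume (A1)–(A3) and $k\le D$. For $s_1\ge\dots\ge s_k\ge2$,*

$$
\nu(\lambda_j>s_j\text{ for all }j\le k)\le C\,\frac{(\ln s_1)^{kd}}{\sqrt{s_1\cdots s_k}}. \tag{6}
$$

*If the perturbations are generic, then $w_k>0$ almost everywhere on $\{\rho>0\}$. If in addition $\int_I\rho>0$, then for fixed $b_1\ge\dots\ge b_k>0$ and $s\to\infty$,*

$$
\nu(\lambda_j>s^{b_j}\text{ for all }j\le k)=s^{-(b_1+\dots+b_k)/2+o(1)}. \tag{7}
$$

### C. Level counting

We use two published estimates. Both hold for any fixed Hermitian $N\times N$ matrix plus an i.i.d. diagonal with bounded density $p$. The first is the a priori bound $\mathbb E|g(x,x')|^{1/2}\le C\|p\|_\infty^{1/2}$ on resolvent entries [14,15]. The second is Theorem 2.3 of Ref. [13]. If $I_0\subset\dots\subset I_m$ are intervals and $n(I_j)$ counts the eigenvalues in $I_j$, then

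$$
\mathbb E\prod_{j=0}^m\big(n(I_j)-j\big)\le\prod_{j=0}^m\big(\|p\|_\infty N|I_j|\big).
$$

The product inside the expectation is always nonnegative.

Let $\Delta_1\le\Delta_2\le\cdots$ be the distances from $E_n$ to the other levels, and let $\eta_1\le\dots\le\eta_m$. Cover an interval $I'$ by intervals $I_0$ of length $\eta_1$, and take $I_j$ to be the $\eta_j$-neighbourhood of $I_0$. This gives

$$
\mathbb E\,\#\{n:E_n\in I',\ \Delta_j\le\eta_j\text{ for }j\le m\}\le C(|I'|+\eta_1)N^{m+1}\eta_1\cdots\eta_m. \tag{8}
$$

In particular, the spectrum is almost surely simple. Equation (3) relates these gaps to the QGT:

$$
\sqrt{\lambda_j}\le\|\Xi\|/\Delta_j. \tag{9}
$$

For a unit vector $\psi$ we have $\|H_\alpha\psi\|^2\le C\sum_{x,x'}|H_\alpha(x,x')|^2|\psi(x')|^2$. By Minkowski's inequality, every moment of $\|\Xi\|$ and of $|v|$, conditional on $H_0$, is therefore bounded uniformly in the volume.

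### D. The thermodynamic limit

For $x\in X$ and $E$ outside the spectrum of $H_0|_{X\setminus x}$, set

$$
\varphi=\delta_x-g_{X\setminus x}J\delta_x,\qquad \sigma=E-(J\varphi)(x). \tag{10}
$$

Neither depends on $\epsilon_x$, and $(H_0-E)\varphi=(\epsilon_x-\sigma)\delta_x$ on $X$. Thus $\psi=\varphi/\|\varphi\|$ is an eigenvector when $\epsilon_x=\sigma$. Let $v$ and $G$ be its velocity and QGT at that value of $\epsilon_x$. Since $d\sigma/dE=\|\varphi\|^2=|\psi(x)|^{-2}$, we obtain the usual spectral averaging formula

$$
\int d\epsilon_x\sum_n|\psi_n(x)|^2h(E_n,\epsilon_x)=\int dE\;h(E,\sigma(E)),\qquad h\ge0. \tag{11}
$$

We write $Z=\mathcal E(r)$ if $\mathbb E|Z|^{q'}\le Ce^{-cr}$, with positive constants $q',C,c$ that do not depend on $E\in I$ or on the sets and sites involved. In that case $|Z|\le e^{-c'r}$ outside an event of probability $Ce^{-c'r}$.

We also consider the model on a discrete torus $\mathbb T$. The cube $\Lambda_r(x)$ of radius $r$ in $\mathbb T$ is identified with a cube in $\mathbb Z^d$, and $r$ is always at most a quarter of the side.

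**Lemma 1.** *Let $X$ be a finite subset of $\mathbb Z^d$ or of a torus.*

*(a) We have $g_X(u,u')=\mathcal E(|u-u'|)$ and $\varphi(u)=\mathcal E(|u-x|)$.*

*(b) If $X\supset\Lambda_r(x)$, replacing $X$ by $\Lambda_r(x)$ changes $\varphi,\sigma,v,G$, and the entries of $g_X$ in $\Lambda_{r/2}(x)$, by $\mathcal E(r)$. Hence these quantities have infinite-volume limits.*

*(c) Using these limits, define $\nu(F)=\int_I\mathbb E[p(\sigma)F(E,v,G)]\,dE$. Suppose that $|F|\le1$, that $F$ is $1$-Lipschitz in $(v,G)$, and that $X\supset\Lambda_r(x)$. Writing $F_n$ for its value on the $n$th state,*

$$
\Big|\mathbb E\sum_{E_n\in I}|\psi_n(x)|^2F_n-\nu(F)\Big|\le Ce^{-cr}.
$$

*(d) For almost every $E\in I$, the limiting $\sigma$ is almost surely a continuity point of $p$.*

The proof is in Appendix A. Averaging (c) over $x$ identifies $\nu$ with the limit described above. In terms of independent copies $(\sigma_i,v_i)$ of $(\sigma,v)$,

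$$
\rho(E)=\mathbb E\,p(\sigma),\qquad w_k(E)=\mathbb E\big[p(\sigma_0)\cdots p(\sigma_k)\,\mathcal V(v_0,\dots,v_k)\big]. \tag{12}
$$

## III. GEOMETRY OF A RESONANCE OF $k+1$ LEVELS

### A. The volume element

Fix a Hermitian $(k+1)\times(k+1)$ matrix $t$ with zero diagonal, and put

$$
K=\operatorname{diag}(e_0,\dots,e_k)+t.
$$

Let $\Omega$ be the set of $e\in\mathbb R^{k+1}$ for which $\ker K$ is spanned by a unit vector $a$ with no zero entry. On $\Omega$ the cofactor of $e_0$ is nonzero. Hence $\Omega$ is a smooth graph over an open set of $(e_1,\dots,e_k)$, and $\partial e_0/\partial e_j=-|a_j/a_0|^2$.

Let $\kappa_1\le\dots\le\kappa_k$ be the moduli of the nonzero eigenvalues of $K$, and let $K^+$ be its pseudoinverse. Define two measures on $\Omega$:

$$
d\omega=\frac{de_1\cdots de_k}{|a_0|^2},\qquad d\mu=\frac{|a_0\cdots a_k|}{\kappa_1\cdots\kappa_k}\,d\omega. \tag{13}
$$

For $v_0,\dots,v_k\in\mathbb R^D$, put $\bar v=\sum_i|a_i|^2v_i$ and $B^0_{i\alpha}=a_i(v_i-\bar v)_\alpha$. The range of $B^0$ lies in $a^\perp$, and its $k$ largest singular values satisfy

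$$
s_1(B^0)\cdots s_k(B^0)=\mathcal V(v_0,\dots,v_k)\,|a_0\cdots a_k|. \tag{14}
$$

Indeed, $B^{0\dagger}B^0$ is the covariance matrix of the $v_i$ with weights $|a_i|^2$. By restricting to an affine space containing the $v_i$, we may assume $D=k$. The determinant of the covariance then equals that of $\sum_i|a_i|^2(1,v_i)^T(1,v_i)$, which is $\mathcal V^2\prod_i|a_i|^2$.

**Lemma 2.** *The following hold with $C$ depending only on $k$.*

*(a) If $\eta_1\le\dots\le\eta_k\le1$, then $\omega(\kappa_j\le\eta_j\text{ for all }j)\le C\eta_1\cdots\eta_k$.*

*(b) In any coordinates on $\Omega$, the density of $\mu$ is $\sqrt{\det G_a}$, where $G_a$ is the QGT of the vector $a$ in those coordinates. Moreover, $\mu(\Omega)\le C$.*

*Proof.* (a) The map $(e,u)\mapsto e'=e+u(1,\dots,1)$ has Jacobian $1+\sum_{j\ge1}|a_j/a_0|^2=|a_0|^{-2}$. It therefore takes $d\omega\,du$ locally to Lebesgue measure. Different preimages of $e'$ correspond to different eigenvalues $u$ of $\operatorname{diag}(e')+t$, whose gaps are the $\kappa_j$. If $|u|\le1$ and $\kappa_k\le1$, then $e'\in[-2,2]^{k+1}$. Now apply Eq. (8) with the uniform density on $[-2,2]$ and $I'=[-1,1]$.

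(b) Differentiate $Ka=0$ with respect to $e_1,\dots,e_k$. The part of the derivative orthogonal to $a$ is $-K^+B^0$, where $v_1,\dots,v_k$ are the standard basis vectors and $v_0=-(|a_j/a_0|^2)_j$. For these velocities $\bar v=0$ and $\mathcal V=|a_0|^{-2}$. Equation (14) gives the first claim, which is invariant under changes of coordinates.

Concavity of $\ln\det$ gives $\det G_a\le\det\operatorname{Re}G_a$. The map $e\mapsto aa^\dagger$ is injective, since $e_i=-(ta)_i/a_i$, and it pulls the Hilbert–Schmidt metric back to $2\operatorname{Re}G_a$. So $\mu(\Omega)$ is at most the $k$-dimensional volume of its image. As $t$ varies, these images form a semialgebraic family of subsets of the unit ball, each of dimension at most $k$. In such a family the $k$-dimensional volumes are uniformly bounded, by the Cauchy–Crofton formula [16, Ch. 5]. ∎

### B. Couplings dominated by a tree

An edge $b$ of a tree *separates* two vertices if removing $b$ puts them in different components.

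**Lemma 3.** *Let $t$ depend on $L$. Suppose that there is a tree on $\{0,\dots,k\}$ such that, for each of its edges $b$, we have $t_b\ne0$ and $|t_{ij}|\le e^{-cL}|t_b|$ for all other pairs $ij$ separated by $b$. Let $\Theta\to\infty$ with $\Theta=e^{o(L)}$, and put*

$$
\Omega'=\{e\in\Omega:\ |a_0\cdots a_k|\ge1/\Theta\}.
$$

*Then $\mu(\Omega')\to|\mathbb{RP}^k|$. Uniformly on $\Omega'$, the numbers $\kappa_1,\dots,\kappa_k$ agree with the increasingly ordered $|t_b|$ up to factors $e^{o(L)}$.*

The proof is in Appendix B. It uses the eigenvector as the coordinate in place of the potential, in the spirit of Kunz and Souillard [17]. The second assertion resembles Wentzell's description of exponentially small eigenvalues of Markov generators by optimal trees [18].

## IV. TUNNELLING AMPLITUDES ON THE LATTICE

Let $g$ be the infinite-volume Green function at $E\in I$, and let $T(x,x')=-\ln|g(x,x')|$.

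**Lemma 4.** *(a) For $u\ge0$, $\Pr\big(T(0,x)>u(1+|x|)\big)\le Ce^{-cu}$. The same holds for the Green function of a large torus.*

*(b) There is a norm $\gamma_E$, with $c|z|\le\gamma_E(z)\le C|z|$ uniformly in $E\in I$, such that $\mathbb E|T(0,x)-\gamma_E(x)|=o(|x|)$.*

This lemma is an auxiliary tool, proved in Appendix C. Decay norms for nonnegative potentials were constructed by Zerner [19], and our argument is of the almost subadditive type of Ref. [20].

Since $\varphi(x')=g(x',x)/g(x,x)$, part (a) shows that $\varphi$ almost surely has no zeros. By Eq. (11), the same is true of all eigenvectors on a large torus with energy in $I$.

Now let $S=\{x_0,\dots,x_k\}\subset\mathbb T$ and $g^S=g_{\mathbb T\setminus S}$. Let $\varphi_i,\sigma_i,v_i$ be the objects of Sec. II D for the site $x_i$ and the set $(\mathbb T\setminus S)\cup\{x_i\}$. Put $m_i=\|\varphi_i\|^2\ge1$. Let $\Phi$ be the matrix with columns $\varphi_i$, and $U$ the matrix with columns $\varphi_i/\sqrt{m_i}$.

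The columns of $(H_0-E)\Phi$ are supported on $S$, and every vector $u$ satisfies

$$
u=\Phi\,u|_S+g^S(H_0-E)u. \tag{15}
$$

The effective Hamiltonian is

$$
K=U^\dagger(H_0-E)U=\operatorname{diag}(e)+t,\qquad e_i=\frac{\epsilon_{x_i}-\sigma_i}{m_i},\qquad t_{ij}=\frac{(J\varphi_j)(x_i)}{\sqrt{m_im_j}}\quad(i\ne j). \tag{16}
$$

The eigenvectors of $H_0$ at energy $E$ are exactly the vectors $Ua$ with $Ka=0$. None of $U,t,\sigma_i,m_i,v_i$ depends on the energies on $S$. Lemma 1(a) gives $m_i=\mathcal E(0)$ and $t_{ij}=\mathcal E(|x_i-x_j|)$.

**Lemma 5.** *Let $\mathbb T$ have side $\lceil ML\rceil$.*

*(a) Fix $\delta>0$. If two points of $S$ are within distance $\sqrt L$, then $\max|t_{ij}|\ge e^{-\delta L/2}$ outside an event of probability $Ce^{-c\sqrt L}$.*

*(b) Fix $A'>0$ and take $M$ large in terms of $A'$. Let $x_i=\lfloor Lz_i\rfloor$, where $z_0=0$, $|z_i|\le A'$, and the lengths $\gamma_{ij}=\gamma_E(z_i-z_j)$, $i<j$, are positive and distinct. Then, with probability tending to one,*

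$$
|t_{ij}|\le e^{-L\gamma_{ij}+o(L)}
$$

*for all pairs, with equality on the edges of the minimal spanning tree.*

*Proof.* Sample the energies on $S$ from $p$, which does not affect $t$. By the Schur complement formula, $\widetilde K=\Phi^\dagger(H_0-E)\Phi$ is the inverse of the matrix $g_{ij}=g_{\mathbb T}(x_i,x_j)$.

(a) For $i\ne j$ we have $(\epsilon_{x_i}-\sigma_i)g_{ij}=-\sum_{l\ne i}\widetilde K_{il}g_{lj}$. Hence $|g_{ij}|\le Z\max|t_{il}|$ with $Z=\mathcal E(0)$. Outside an event of the stated probability, $Z\le e^{\delta L/4}$ and, by Lemma 4(a), $|g_{ij}|\ge e^{-\delta L/4}$ for the close pair.

(b) By Lemmas 1(b) and 4, with $M$ large, we have in probability

$$
|g_{ii}|=e^{o(L)},\qquad |g_{ij}|=e^{-L\gamma_{ij}+o(L)},\qquad m_i=e^{o(L)}.
$$

Invert $(g_{ij})$ by a Neumann series about its diagonal. This expresses $\widetilde K_{ij}$ as a sum over walks from $i$ to $j$. Walks with more than a sufficiently large fixed number of steps are negligible in total. Each remaining walk contributes a term of modulus $\exp(-L\cdot\text{length}+o(L))$. The triangle inequality gives the upper bound.

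An edge $ij$ of the minimal spanning tree is strictly the shortest among the pairs that it separates. Any other walk from $i$ to $j$ uses one of those pairs and at least one more step. It is therefore strictly longer, and the direct term dominates. ∎

The same property of the minimal spanning tree shows that, in case (b), the hypothesis of Lemma 3 holds with probability tending to one.

## V. EIGENVALUE STATISTICS FOR ARBITRARY $k$ AND $D$

We now prove the theorem. Both sides of Eq. (5) are positive functionals of $f$. It therefore suffices to treat Lipschitz $f$ with $0\le f\le1$, supported in $I\times[\delta,A]^k$, where $0<\delta<1<A$.

Let $F$ be the integrand on the left of Eq. (5). Both $F$ and its Lipschitz constant in $G$ are $O(e^{kAL})$. Take a torus of side $\lceil ML\rceil$, with $N$ sites. For large $M$, Lemma 1(c) and translation invariance give

$$
\nu(F)=\frac1N\,\mathbb E\sum_nF_n+o(1). \tag{17}
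$$

The event $\|J\|+\sum_\alpha\|H_\alpha\|>L$ has probability at most $CNe^{-cL^2}$. We set $F=0$ on it, which preserves Eq. (17).

Throughout the proof,

$$
\Theta=e^{L^{1/4}}.
$$

Every power of $L$ or $N$ is $o(\Theta)$, and every power of $\Theta$ is $o(e^{c\sqrt L})$.

### A. Exactly $k+1$ levels take part

If $F_n\ne0$, Eq. (9) gives

$$
\Delta_k\le\eta:=Le^{-\delta L},\qquad F_n\le\min\Big(e^{kAL},\frac{L^k}{\Delta_1\cdots\Delta_k}\Big).
$$

By Eq. (8), states with $\Delta_1\le e^{-2kAL}$ contribute at most $CN^2e^{-kAL}$ to $\mathbb E\sum_nF_n$. Divide the remaining range of $(\Delta_1,\dots,\Delta_k)$ into $O(L^k)$ dyadic boxes, and apply Eq. (8) with $m=k+1$ to each. This yields

$$
\mathbb E\sum_nF_n\,\mathbf 1\{\Delta_{k+1}\le1/\Theta\}\le L^C/\Theta. \tag{18}
$$

### B. Assigning sites to the resonance

A wave packet has no canonical centre, so we distribute each resonance over sets $S$ of $k+1$ sites. We use the weights

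$$
\chi_S(E)=\frac{\mathbf 1\{\|g^S\|\le\Theta^4\}}{\det\Phi^\dagger\Phi}\le1,
$$

which do not depend on the energies on $S$. We claim that, uniformly,

$$
\Delta_k\le\eta\ \text{ and }\ \Delta_{k+1}>1/\Theta\quad\Longrightarrow\quad\sum_S\chi_S(E_n)=1+o(1). \tag{19}
$$

Put $E=E_n$. Let the columns of $\Psi$ be the $k+1$ eigenvectors with energy within $\eta$ of $E$, and let $\Psi_S$ consist of its rows in $S$. The Cauchy–Binet formula gives $\sum_S|\det\Psi_S|^2=1$.

If $\|g^S\|\le\Theta^4$, then Eq. (15) gives $\|\Psi-\Phi\Psi_S\|\le\Theta^4\eta$. Thus $\Psi_S^\dagger\Phi^\dagger\Phi\Psi_S=1+o(1)$, and

$$
\chi_S=(1+o(1))|\det\Psi_S|^2.
$$

Sets with $|\det\Psi_S|<1/\Theta$ contribute at most $N^{k+1}\Theta^{-2}$ to the Cauchy–Binet sum. It remains to show that all other sets satisfy $\|g^S\|\le\Theta^4$.

For such a set $\|\Psi_S^{-1}\|\le\Theta$, because $\|\Psi_S\|\le1$. If the bound on $g^S$ failed, there would be a unit vector $u$ vanishing on $S$ with

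$$
(H_0-E)u=\zeta u+u',\qquad|\zeta|<\Theta^{-4},\qquad\operatorname{supp}u'\subset S.
$$

Applying $\Psi^\dagger$ gives $\|u'\|\le\Theta(\eta+|\zeta|)\le2\Theta^{-3}$. The gap $\Delta_{k+1}>1/\Theta$ then gives $\|u-\Psi\Psi^\dagger u\|\le3\Theta^{-2}$. Restricting this vector to $S$, where $u=0$, gives $\|\Psi^\dagger u\|\le3/\Theta$. The last two bounds contradict $\|u\|=1$, which proves Eq. (19).

Since $\sum_S\chi_S\le N^{k+1}$ always holds, Eqs. (17)–(19) imply

$$
\nu(F)=\frac{1+o(1)}N\sum_S\mathbb E\sum_n\chi_S(E_n)F_n+o(1). \tag{20}
$$

### C. Averaging over the resonant energies

Apply Eq. (11) at $x_0$, and change variables from $\epsilon_{x_1},\dots,\epsilon_{x_k}$ to $e_1,\dots,e_k$. The eigenvector is $\psi=Ua/\|Ua\|$, and it almost surely has no zeros. We have $|\psi(x_0)|^{-2}=m_0\|Ua\|^2/|a_0|^2$ and $\det\Phi^\dagger\Phi=m_0\cdots m_k\det U^\dagger U$. The factors $m_i$ cancel, and we obtain the exact formula

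$$
\mathbb E\sum_n\chi_S(E_n)F_n=\int_I\mathbb EZ_S\,dE,
$$

$$
Z_S=\mathbf 1\{\|g^S\|\le\Theta^4\}\int_\Omega\frac{\|Ua\|^2}{\det U^\dagger U}\prod_{i=0}^kp(\sigma_i+m_ie_i)\,F\,d\omega. \tag{21}
$$

The rare resonance is now carried by the integral over $\Omega$. The remaining random variables, which we call the environment, have their original law.

We next express the QGT through $K$. Let $Q=1-|\psi\rangle\langle\psi|$, and suppose that $(H_0-E)u=u'$ with $u,u'\perp\psi$. By Eq. (15), $u=U\xi+g^Su'$ for some $\xi$. Applying $U^\dagger(H_0-E)$ gives $K\xi=U^\dagger u'$, so $\xi-K^+U^\dagger u'$ is a multiple of $a$. Applying $Q$ and taking $u'=QH_\alpha\psi$, we find

$$
Y=QUK^+B+Qg^SQ\,\Xi,\qquad B=U^\dagger Q\,\Xi. \tag{22}
$$

Under our cutoffs, the last term in $Y$ has norm at most $\Theta^5$, and $\|B\|\le CL$. Where $F\ne0$ we have $\sqrt{\lambda_k}\ge e^{\delta L}$, so Weyl's inequality gives, for $j\le k$,

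$$
\sqrt{\lambda_j}=(1+o(1))\,s_j(QUK^+B)\le CL/\kappa_j,\qquad\|K\|=\kappa_k\le CLe^{-\delta L}. \tag{23}
$$

Lemma 2(a) and a dyadic decomposition give

$$
\int_{\kappa_1<e^{-2kAL}}F\,d\omega\le Ce^{-kAL},\qquad\int_{e^{-2kAL}\le\kappa_1,\ \kappa_k\le1}\frac{d\omega}{\kappa_1\cdots\kappa_k}\le CL^k. \tag{24}
$$

The cutoffs also give $m_i\le\Theta^9$, so $\det U^\dagger U\ge\Theta^{-9(k+1)}$. Hence $Z_S\le\Theta^C$ in every environment. For each $S$ we may therefore discard environments of probability $O(e^{-c\sqrt L})$, at a total cost $o(1)$ in Eq. (20).

### D. Only distances of order $L$ contribute

If two points of $S$ are within distance $\sqrt L$, Lemma 5(a) allows us to assume $\|K\|\ge e^{-\delta L/2}$. Equation (23) then gives $Z_S=0$.

Suppose that all distances exceed $\sqrt L$. By Lemma 1(a), the off-diagonal entries of $U^\dagger U$ and of $U^\dagger H_\alpha U$ are $\mathcal E(\sqrt L)$. We may assume that they are at most $\tau=e^{-c\sqrt L}$. Then:

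- the fraction in Eq. (21) is $1+O(\tau)$;
- $QU$ preserves norms on $a^\perp$ up to a factor $1+O(\tau)$;
- $B=B^0+O(L\tau)$, and both matrices have range in $a^\perp$.

Equations (14) and (23) now give, where $F\ne0$,

$$
\sqrt{\lambda_1\cdots\lambda_k}=(1+o(1))\,\frac{\mathcal V\,|a_0\cdots a_k|+O(L^k\tau)}{\kappa_1\cdots\kappa_k}. \tag{25}
$$

Since $\mathcal V\le CL^k$, Eq. (24) shows that the region where $\mathcal V<1/\Theta$ or $|a_0\cdots a_k|<1/\Theta$ contributes at most $L^C/\Theta$ to $Z_S$. We discard it as well.

On the remaining region, the $k$ singular values of $B$ lie between $\Theta^{-3}$ and $CL$. Equation (22) therefore gives

$$
\tfrac12\ln\lambda_j=-\ln\kappa_j+O(L^{1/4}),\qquad j\le k, \tag{26}
$$

whenever $\kappa_k$ is exponentially small in $L$. This includes all points where $F\ne0$.

Let $\mathcal G_S$ be the event that the environment satisfies all the restrictions made so far. By Eqs. (13) and (25), we may replace $Z_S$ by

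$$
Z'_S=\mathbf 1_{\mathcal G_S}\,\mathcal V\int_{\Omega'}\prod_{i=0}^kp(\sigma_i+m_ie_i)\;f\Big(E,\frac{\ln\lambda_1}{2L},\dots,\frac{\ln\lambda_k}{2L}\Big)\,d\mu. \tag{27}
$$

We set $Z'_S=0$ for sets containing a close pair. Lemma 2(b) gives $Z'_S\le C\mathcal V$. Since the $\varphi_i$ depend only on $H_0$, the moment bound after Eq. (9) yields

$$
\mathbb E(Z'_S)^2\le C. \tag{28}
$$

All losses by powers of $L$ have now been removed.

Finally, suppose that $S$ has diameter greater than $A'L$. It then splits into two nonempty parts at distance at least $A'L/k$. For $A'$ large, independently of $M$, we may assume that all $t_{ij}$ between the parts are at most $e^{-2AL}$.

The restrictions of $a$ to the two parts are orthogonal and have norms at least $1/\Theta$. The matrix $K$ maps each to a vector of norm $O(e^{-2AL})$, so $\kappa_1\le C\Theta e^{-2AL}$. By Eq. (26), this is incompatible with $F\ne0$. Such sets do not contribute.

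### E. The limit

Increase $A'$ so that $f(E,\ell(z))=0$ unless all $|z_i|<A'$, and then choose $M$ large. Translation invariance turns $N^{-1}\sum_S$ into $\frac1{(k+1)!}\sum_{x_1,\dots,x_k}$ with $x_0=0$. Writing $x_i=\lfloor Lz_i\rfloor$, we obtain

$$
\frac{\nu(F)}{L^{kd}}=\frac{1+o(1)}{(k+1)!}\int_IdE\int_{|z_i|\le A'}\mathbb EZ'_S\;dz+o(1). \tag{29}
$$

Fix $E$ as in Lemma 1(d), and fix $z$ with positive and distinct lengths $\gamma_{ij}$. This excludes only a null set, because the spheres of a norm have Lebesgue measure zero.

By Lemmas 3 and 5(b), we have $\mu(\Omega')\to|\mathbb{RP}^k|$ and $-L^{-1}\ln\kappa_j\to\ell_j(z)$ in probability, uniformly on $\Omega'$. By Eq. (26), the factor $f$ in Eq. (27) tends to $f(E,\ell(z))$. Also $|m_ie_i|\le\Theta^9\kappa_k\to0$.

By Lemma 1(b), the pairs $(\sigma_i,v_i)$ are approximated by functions of disjoint cubes. They therefore converge in law to independent copies of $(\sigma,v)$.

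Every restriction in $\mathcal G_S$ other than $\mathcal V\ge1/\Theta$ holds with probability tending to one. For the bound on $g^S$ this follows from the a priori estimate. Thus $(1-\mathbf 1_{\mathcal G_S})\mathcal V\to0$ in probability.

Lemma 1(d), Eq. (12) and the uniform integrability (28) now give

$$
\mathbb EZ'_S\longrightarrow|\mathbb{RP}^k|\,w_k(E)\,f(E,\ell(z)).
$$

Dominated convergence in Eq. (29) proves the theorem. ∎

## VI. TAILS, SCALE AND SHAPE

### A. Proof of the corollary

Bound the indicator in Eq. (6) by a Lipschitz function supported where $\lambda_j\ge s_j-1$ for all $j\le k$. Lemma 1(c) transfers the problem to a torus of side $\lceil M\ln s_1\rceil$, with error $O(s_1^{-k})$.

By Eq. (9), a contributing state with $m-1\le\|\Xi\|<m$ has $\Delta_j\le m\sqrt{2/s_j}$. Conditional on $H_0$, this range of $\|\Xi\|$ has probability $O(m^{-k-3})$. Applying Eq. (8), dividing by $N$ and summing over $m\ge1$ proves Eq. (6).

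For generic perturbations, $v$ has a density on $\mathbb R^D$ conditional on $H_0$. Indeed, $\psi$ has no zeros, and $v_\alpha$ contains the conditionally independent summand $|\psi(0)|^2H_\alpha(0,0)$ or $2\operatorname{Re}[\overline{\psi(0)}H_\alpha(0,x)\psi(x)]$. Thus $\mathcal V>0$ almost surely for $k\le D$, and Eq. (12) gives $w_k>0$ wherever $\rho>0$.

For the lower bound in Eq. (7), put $s=e^{2L}$. Choose $0\le f\le1$ supported in $I\times\prod_j(b_j,b_j+\varepsilon)$, and positive at $(b_j+\varepsilon/2)_j$ on an energy interval that carries states. Collinear points realize these tree lengths, and $\ell(z)$ is continuous. The right side of Eq. (5) is therefore positive. On the support of $f$ the weight is at most $s^{\sum_j(b_j+\varepsilon)/2}$. Letting $\varepsilon\downarrow0$ and using Eq. (6) proves Eq. (7). ∎

### B. Scale and shape

Fix $0<\delta<1$ and a compact interval $I'\subset I$ with $\int_{I'}w_k>0$. Sample a state with weight $\sqrt{\lambda_1\cdots\lambda_k}$ among those satisfying

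$$
E\in I',\qquad e^{2\delta L}\le\lambda_k\le\lambda_1\le e^{2L}.
$$

The boundary of this window has zero limiting measure. By the theorem, $(\ln\lambda_j/2L)_{j\le k}$ converges in law to $\ell(z)$, where $(E,z)$ has density proportional to $w_k(E)$ on the set where $E\in I'$ and all tree edges have length in $[\delta,1]$.

By Eqs. (9) and (18), any remaining eigenvalues are at most $e^{o(L)}$ in probability. The shape variables of Ref. [5] therefore obey, in law,

$$
\frac{\ln(\lambda_j/\operatorname{tr}G)}{\ln\operatorname{tr}G}\longrightarrow\frac{\ell_j}{\ell_1}-1,\qquad j\le k. \tag{30}
$$

Under this sampling, the anisotropy is a random power of the scale. For $d=1$, the tree edges are the gaps between consecutive points. The limit of $(\ln\lambda_j/2L)_{j\le k}$ then consists of $k$ independent uniform variables on $[\delta,1]$, put in decreasing order, whatever the disorder distribution.

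### C. Comparison with Gaussian blocks

For a GUE matrix of fixed size, the Vandermonde factor gives $\Pr(\Delta_k\le\eta)=O(\eta^{k(k+2)})$. With independent GUE perturbations, Eq. (9) then implies

$$
\Pr\nolimits_{\rm GUE}(\lambda_k>s)=O\big(s^{-k(k+2)/2}\big).
$$

For $k=1$ this matches the density tail $s^{-5/2}$ of Refs. [2,5]. On the lattice, Eq. (7) gives $s^{-k/2+o(1)}$ for generic perturbations. No finite mixture of GUE blocks reproduces this tail for any $k$.

This does not contradict the numerical test in Ref. [5]. That test concerns the two-site self-energy after the bare block, including its on-site energies, has been subtracted. The eigenstates of the lattice depend on those energies through the detunings $e_i$.

## VII. CONCLUSION AND DISCUSSION

Under (A1)–(A3), we have found the joint law of the large QGT eigenvalues of Anderson-localized states on the logarithmic scale. Each factor in Eq. (5) has a direct meaning. The coefficient $w_k$ measures how often $k+1$ independent levels meet as the parameters vary. Each meeting carries the volume of one real projective space. The minimal spanning tree of the packet positions determines how that volume is divided among the principal directions.

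Two limitations remain. Equation (5) averages over a range of $\ln\lambda_j$ proportional to $L$, so it does not give the pointwise logarithmic correction to $s^{-k/2}$. It also excludes the boundary regime $\ln\lambda_k\ll\ln\lambda_1$, where we have only the bound (6). Other natural questions concern the Berry curvature, which depends on the variation of the tunnelling phases, and the fate of the tree structure near a mobility edge.

## APPENDIX A: PROOF OF LEMMA 1

Hölder's inequality gives $\mathcal E(r)\mathcal E(r')=\mathcal E(r+r')$. Sums are controlled by $|\sum Z_i|^{q'}\le\sum|Z_i|^{q'}$ for $q'\le1$. For a cube $\Lambda$ and $u\in\Lambda$, the resolvent identity reads

$$
g_X(u,u')-g_{X\cap\Lambda}(u,u')=-\sum_{b\in\Lambda,\ b'\notin\Lambda}g_{X\cap\Lambda}(u,b)J(b,b')g_X(b',u').
$$

By Eq. (2) and the a priori bound, the right side is $\mathcal E(\operatorname{dist}(u,\Lambda^c))$. Taking $\Lambda$ centred at $u$ with radius $|u-u'|/2$ extends the decay of $g_X$ to subsets of a torus. Together with Eq. (10), this proves (a). Combining the two bounds, the difference above is

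$$
\mathcal E\big(|u-u'|+\operatorname{dist}(u,\Lambda^c)\big)\qquad\text{for all }u,u'.
$$

For (b), take $\Lambda=\Lambda_r(x)$. Call a vector *local* if its entry at $u$ is $\mathcal E(|u-x|)$ and changes by $\mathcal E(|u-x|+r)$ when $X$ is replaced by $\Lambda$. Call a scalar local if it is $\mathcal E(0)$ and changes by $\mathcal E(r)$.

By the preceding bounds, $J$, $H_\alpha$ and $g_{X\setminus x}$ preserve local vectors. Inner products of local vectors are local scalars, and multiplication by a local scalar preserves locality. Thus $\varphi$ is local, and so is $1/\|\varphi\|$, because $\|\varphi\|\ge1$. It follows that $\sigma$, $\psi$ and $v$ are local. The algebraic identity (22), with $S=\{x\}$ and $K=0$, gives $Y=Qg_{X\setminus x}Q\Xi$. Hence $G$ is local too.

For (c), Eq. (11) writes the finite-volume expectation as $\int_I\mathbb E[p(\sigma_X)F(E,v_X,G_X)]\,dE$. Outside an event of probability $Ce^{-cr}$, the three arguments $\sigma_X,v_X,G_X$ are within $\eta=e^{-cr}$ of their limits. It remains to control the change in $p$. Put $h(\epsilon)=\sup_{|\epsilon'-\epsilon|\le\eta}|p(\epsilon')-p(\epsilon)|$. Equation (11) gives

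$$
\int h(\sigma_X(E))\,dE=\int h(\epsilon)\,d\epsilon\le2\eta\,\mathrm{TV}(p),
$$

where $\mathrm{TV}$ denotes total variation. This proves (c).

For (d), the same identity and Fatou's lemma give $\int_I\Pr(\sigma\in O)\,dE\le|O|$ for every open set $O$. The discontinuities of $p$ are countable, so they lie in open sets of arbitrarily small measure. ∎

## APPENDIX B: PROOF OF LEMMA 3

Conjugation by a diagonal unitary matrix makes every tree entry $t_b$ real, without changing $\Omega$, $|a_i|$ or $\kappa_j$. For each tree edge $b$, let $1_b$ be the indicator of the vertices that $b$ separates from $0$. These $k$ vectors and the constant vector form a basis of $\mathbb C^{k+1}$. Products of vectors below are entrywise.

### 1. The gaps

Suppose that $Ka=0$, where $a$ is a unit vector with $|a_0\cdots a_k|\ge1/\Theta$. The matrix $P$ with columns $a$ and $a1_b$ satisfies $\|P\|+\|P^{-1}\|\le C\Theta$, and

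$$
P^\dagger KP=0\oplus\mathcal L,\qquad\mathcal L_{bb'}=\langle a1_b,K\,a1_{b'}\rangle.
$$

Since $Ka=0$, replacing an indicator by its complement only changes the sign of an entry. Therefore

$$
\mathcal L_{bb}=-\sum_{1_b(i)=1,\ 1_b(j)=0}\bar a_it_{ij}a_j.
$$

The edge $b$ dominates this sum, so $|\mathcal L_{bb}|=|t_b|e^{o(L)}$.

For $b\ne b'$, the supports of the two indicators are disjoint or nested. In the nested case, replace the larger one by its complement. Then $\mathcal L_{bb'}$ involves only pairs separated by both $b$ and $b'$. No such pair is a tree edge, so $|\mathcal L_{bb'}|\le Ce^{-cL}|t_b|$.

Hence $\mathcal L=\operatorname{diag}(\mathcal L_{bb})(1+o(1))$. This proves the assertion about the $\kappa_j$. It also shows that $\ker K$ is one-dimensional, so every such $a$ corresponds to a point of $\Omega'$.

### 2. The volume

A vector $a$ without zero entries satisfies $Ka=0$ for some real $e$ exactly when

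$$
\sum_j\operatorname{Im}(\bar a_it_{ij}a_j)=0\quad\text{for every }i.
$$

The summand is antisymmetric in $i,j$. The condition is therefore equivalent to the vanishing of its sum over $1_b(i)=1$, $1_b(j)=0$, for every tree edge $b$.

Up to an overall phase, write $a_i=r_ie^{\mathrm i\theta_i}$, where $r$ is a real unit vector, $\theta_0=0$, and the increments $\vartheta_b$ of $\theta$ along the tree lie in $(-\pi/2,\pi/2]$. This representation is unique up to $r\mapsto-r$. Dividing the condition for $b=ij$ by $r_ir_jt_b$ puts it in the form

$$
\sin\vartheta_b=h_b(r,\vartheta).
$$

On $|r_0\cdots r_k|\ge1/\Theta$, the functions $h_b$ and their first derivatives are $O(e^{-cL/2})$. By the contraction principle and the implicit function theorem, there is a unique solution $\vartheta(r)$. It is smooth, with derivative $O(e^{-cL/2})$.

Thus $\Omega'$ is parametrized bijectively by $\{[r]\in\mathbb{RP}^k:|r_0\cdots r_k|\ge1/\Theta\}$. In this parametrization $da=e^{\mathrm i\theta}(dr+\mathrm ir\,d\theta)$, so $G_a$ differs from the round metric by $O(e^{-cL/2})$. The parameter domains exhaust $\mathbb{RP}^k$ up to a null set. Lemma 2(b) gives $\mu(\Omega')\to|\mathbb{RP}^k|$. ∎

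## APPENDIX C: PROOF OF LEMMA 4

The first two estimates below are uniform over large cubes and tori, and they pass to the infinite-volume limit.

### 1. An approximate triangle inequality

Let $x'\notin\{x,x''\}$. Take $\varphi,\sigma$ at the site $x'$, and put $u=\epsilon_{x'}-\sigma$. Then $g_X(x,x')=\varphi(x)/u$ and

$$
g_X(x,x'')=g_{X\setminus x'}(x,x'')+\varphi(x)\overline{\varphi(x'')}/u.
$$

Unless $g_X(x,x')g_X(x',x'')=0$, it follows that

$$
\frac{g_X(x,x'')}{g_X(x,x')g_X(x',x'')}=u(1+\beta u),
$$

with $\beta\in\mathbb C$ independent of $\epsilon_{x'}$.

One of $|1+\beta u|$ and $|\beta u|$ is at least $1/2$. So $|u(1+\beta u)|<\eta$ forces $|u|<2\eta$ or $|u+1/\beta|<2\eta$, which has probability at most $8\|p\|_\infty\eta$. Consequently,

$$
T(x,x'')\le T(x,x')+T(x',x'')+\xi,\qquad\xi\ge0,\qquad\Pr(\xi>r)\le Ce^{-r}. \tag{31}
$$

### 2. Nearest neighbours

Let $x,x'$ be neighbours and $S=\Lambda_R(x)$. The block of $g_X$ on $S$ is the inverse of a Schur complement $\widetilde K$. Its entries are $\mathcal E(0)$, and the energies on $S$ enter only additively on its diagonal. Since $x$ has no bond leaving $S$, we have $\widetilde K(x,x')=J(x,x')$.

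By Cramer's rule, $g_X(x,x')=\mathcal P/\det\widetilde K$. The polynomial $\mathcal P$ is affine in each energy on $S\setminus\{x,x'\}$, and the product of these energies has coefficient $\pm J(x,x')$.

For fixed complex $c_1,c_2$, we have $\Pr(|c_1\epsilon+c_2|<\eta|c_1|)\le2\|p\|_\infty\eta$. Apply this to one energy at a time. It bounds $-\ln|\mathcal P|$ by $-\ln|J(x,x')|$ plus finitely many variables with exponential upper tails. The variables $-\ln|J(x,x')|$ and $\ln|\det\widetilde K|$ also have exponential upper tails, and hence so does $T(x,x')$.

Iterating Eq. (31) along a lattice path bounds $T(0,x)$ by a sum of $O(1+|x|)$ variables with uniform exponential upper tails. Jensen's inequality, applied to their average, proves (a).

### 3. The norm

Put $m(x)=\mathbb ET(0,x)$. This function is even. Equation (31), part (a), and Jensen's inequality applied to Eq. (2) give

$$
m(x+x')\le m(x)+m(x')+C,\qquad c|x|-C\le m(x)\le C(1+|x|).
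$$

By subadditivity, $\gamma_E(x)=\lim_nm(nx)/n$ exists and is at most $m(x)+C$. It is even, subadditive, homogeneous and comparable to $|x|$, so it extends to a norm on $\mathbb R^d$.

Fix $\varepsilon>0$. Choose finitely many lattice vectors $z$ with $|z|\ge1/\varepsilon$ and $m(z)\le\gamma_E(z)+\varepsilon|z|$, such that every large $x$ is within $\varepsilon|x|$ of a positive multiple $nz$ of one of them. Equation (31) gives

$$
T(0,x)\le\sum_{j=0}^{n-1}T\big(jz,(j+1)z\big)+|T(nz,x)|+\sum_{j=1}^n\xi_j.
$$

By the ergodic theorem, the first sum is $nm(z)+o(n)$ in $L^1$. The other terms have expectation $O(\varepsilon|x|)$. Hence $\mathbb E(T(0,x)-\gamma_E(x))_+\le C\varepsilon|x|$ for large $x$. Since $m(x)\ge\gamma_E(x)-C$, the negative part satisfies the same bound. Letting $\varepsilon\downarrow0$ proves (b). ∎
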